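\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exa}[theo]{Example}
\numberwithin{equation}{section}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\Bf}{{\mathfrak B}}

\begin{document}
\title{Local Irreducibility of Tail-Biting Trellises\\ over Finite Groups and Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gluesing-Luerssen and Forney characterized $t$-irreducibility of trim, proper, observable and controllable tail-biting trellises over a finite field by observability and controllability of fragments, for~$t$ below the minimum span lengths of both the code and its dual.
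This paper treats trellises with the same four properties over finite groups and finite rings.
In the same range of~$t$, the criterion is shown to hold for nilpotent state groups.
It holds over a ring exactly when the ring is a product of matrix rings over local rings, which includes all finite commutative rings.
If reductions need not respect the group structure, then it holds for all finite groups, and it also characterizes the absence of strict reductions of length $t+1$.
For $p$-groups and for matrix rings over local rings, a refined criterion is necessary and sufficient for all~$t$ below the trellis length and the \emph{larger} of the two span lengths.
Over every other finite ring, deciding $t$-irreducibility in this larger range is coNP-hard.
\end{abstract}

\section{Introduction}\label{S-Intro}
A tail-biting trellis describes a block code by local constraints arranged on a single cycle, and it can be much smaller than any conventional trellis for the code~\cite{CFV99}.
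The price is the loss of the classical minimality theory.
On a conventional time axis every linear code, and more generally every group code, has a unique minimal trellis~\cite{FT93,VaKsch96}.
On a cycle there are usually many minimal trellises.
For codes over fields, Koetter and Vardy~\cite{KoVa03} confined them to a class of product trellises, which was analyzed further in~\cite{GLW11,CB15}.

Gluesing-Luerssen and Forney~\cite{GLF13} took a local point of view.
They call a trellis $t$-irreducible if no replacement of~$t$ consecutive sections yields a non-isomorphic trellis for the same code without enlarging a state space.
Their main result~\cite[Thm.~7.4]{GLF13} concerns a trellis of length~$m$ for a code~$\cC$ over a finite field that is trim, proper, observable and controllable (TPOC).
Let $1<t<\min\{\chi(\cC),\chi(\cC^\perp)\}$, where~$\chi$ is the minimum span length.
Then the trellis is $t$-irreducible if and only if all its fragments of length $m-t$ are observable and controllable.
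If it is $t$-reducible, then a state space can be made strictly smaller by changing $t+1$ sections.
A version of the case $t=2$ appeared in~\cite{GLF12}.

These reductions are obtained by trimming a state space to a complement of a line, a step that is already unavailable over~$\Z_4$.
Parts of the surrounding theory have been developed for abelian groups: duality and fragments in~\cite{FGL13,Fo14}, factorization in~\cite{Fo15}, and constructions of Koetter--Vardy type in~\cite{YQ07}.
We know of no published characterization of $t$-irreducibility for alphabets other than vector spaces.

In this paper we give such characterizations for TPOC trellises over finite groups and finite rings, and we determine the rings over which they are valid.
Throughout, $t<m$, and a parameter $\chi^\circ(\cC)$ that makes sense for nonabelian groups takes the place of $\chi(\cC^\perp)$.

For $t<\min\{\chi(\cC),\chi^\circ(\cC)\}$ we prove the criterion of~\cite{GLF13} for nilpotent state groups and over products of matrix rings over local rings (Theorem~\ref{T-min}).
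It fails over every other ring, and for some solvable groups (Theorem~\ref{T-rings}).
However, it holds for all finite groups once reductions without group structure are admitted.
In that form it is also equivalent to the absence of strict reductions of length $t+1$.
For linear reductions, this last equivalence holds exactly over the semisimple rings.

For $p$-groups and for matrix rings over local rings we then pass from the minimum to the maximum.
If $t<\max\{\chi(\cC),\chi^\circ(\cC)\}$, then $t$-irreducibility is equivalent to a condition on pairs of complementary fragments (Theorem~\ref{T-max}).
Over a fixed ring of this kind the condition can be tested in polynomial time, whereas over any other ring the problem is coNP-hard (Theorem~\ref{T-hard}).
Thus it is easy over~$\Z_4$ and hard over~$\Z_6$.
The condition is no longer sufficient at $t=\max\{\chi(\cC),\chi^\circ(\cC)\}+2$ (Example~\ref{E-range}), and we do not give a criterion for unrestricted~$t$.

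The proofs use neither dual trellises nor product factorizations.
Reductions are produced by twisting an unobservable fragment with a quantity that is conserved on the complementary fragment.
Irreducibility is proved by counting across several cuts at once, in the spirit of the cut-set bound used in~\cite{CFV99}, and then moving the cuts.

\section{Group Trellises and Reducibility}\label{S-Basics}
In this section we adapt the terminology of~\cite{GLF13}.
We work in one of two settings.
In the \emph{group setting} all alphabets are finite groups, not necessarily abelian.
In the \emph{module setting} a nonzero finite ring~$\Lambda$ with identity is fixed, and the words group, subgroup and homomorphism stand for finite left $\Lambda$-module, submodule and linear map.
We use multiplicative notation unless only modules are involved.

A \emph{trellis}~$\cR$ of length~$m$ consists of symbol groups~$\cA_i$, state groups~$\cS_i$ and subgroups $\cC_i\subseteq\cS_i\times\cA_i\times\cS_{i+1}$ for $i\in\Z_m$.
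Any of these groups may be trivial.
We call~$\cC_i$ the $i$th \emph{section} and its elements \emph{branches}.
The \emph{behavior}~$\Bf$ is the group of \emph{trajectories}, that is, sequences $(s_i,a_i)_{i\in\Z_m}$ with $(s_i,a_i,s_{i+1})\in\cC_i$ for all~$i$.
Their symbol sequences form the code~$\cC$ realized by~$\cR$.
A \emph{set trellis} is defined in the same way, except that the~$\cS_i$ are arbitrary finite sets and the~$\cC_i$ are arbitrary subsets.
An isomorphism of set trellises is a family of bijections between the state sets that carries sections onto sections.
For an isomorphism of trellises these bijections must be homomorphisms.

\begin{defi}\label{D-red}
Let $1\leq t\leq m$.
A \emph{set $t$-reduction} of~$\cR$ on $[k,k+t)$ is a set trellis~$\cR'$ for~$\cC$ that differs from~$\cR$ at most in the sections $k,\ldots,k+t-1$ and the state sets at times $k+1,\ldots,k+t-1$, and satisfies $|\cS'_i|\leq|\cS_i|$ for all~$i$.
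It is \emph{strict} if one of these inequalities is strict, and \emph{conservative} if $|\cC'_i|\leq|\cC_i|$ for all~$i$.
If~$\cR'$ is a trellis, we call it a \emph{$t$-reduction}.
The trellis~$\cR$ is \emph{$t$-irreducible} if every $t$-reduction is isomorphic to~$\cR$.
It is \emph{absolutely $t$-irreducible} if every set $t$-reduction is isomorphic to~$\cR$ as a set trellis.
\end{defi}

When~$\Lambda$ is a field, $t$-irreducibility is the notion of~\cite[Def.~2.1]{GLF13}.

A trellis is \emph{trim} if every state has an incoming and an outgoing branch, and \emph{proper} if it has no branch $(s,1,1)$ or $(1,1,s)$ with $s\neq1$.
It is \emph{observable} if each codeword belongs to only one trajectory, and \emph{controllable} if
\begin{equation}\label{e-contr}
  |\Bf|=\prod_{i\in\Z_m}|\cC_i|/|\cS_i|.
\end{equation}
For abelian groups,~\eqref{e-contr} is the usual test for observability of the dual trellis~\cite{FGL13,Fo14}.
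A trellis with all four properties is \emph{TPOC}.
A trellis is \emph{branch-trim} if every branch lies on a trajectory.

Let $\chi(\cC)$ be the least number of cyclically consecutive positions that contain the support of a nontrivial codeword.
Let $\chi^\circ(\cC)$ be the least number of cyclically consecutive positions on which the projection of~$\cC$ is not surjective.
Either number is~$\infty$ if no such positions exist.
For abelian alphabets, projection/cross-section duality gives $\chi^\circ(\cC)=\chi(\cC^\perp)$.

\begin{defi}\label{D-primary}
The ring~$\Lambda$ is \emph{primary} if it has only one simple module up to isomorphism, and \emph{primary decomposable} if it is a direct product of primary rings.
In the module setting a trellis is given these names when~$\Lambda$ has them.
In the group setting a trellis is \emph{primary} if its state groups are $p$-groups for one prime~$p$, and \emph{primary decomposable} if they are nilpotent.
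\end{defi}

The finite primary rings are the full matrix rings over finite local rings~\cite[\S23]{Lam}.
Every finite commutative ring and every finite semisimple ring is primary decomposable.

\section{Trellis Fragments and a Motivating Example}\label{S-Frag}
An \emph{arc} is an interval of state indices $X=[j,k]=\{j,\ldots,k\}$, read modulo~$m$, whose \emph{length} $k-j$ lies between~$0$ and $m-1$.
A \emph{path} on~$X$ is a sequence $(s_j,a_j,\ldots,a_{k-1},s_k)$ that satisfies the constraints of the sections $j,\ldots,k-1$.
We write~$x_i$ for the state of a path~$x$ at time~$i$.
A path is \emph{silent} if all its symbols are trivial.

Let~$\Bf_X$ be the group of paths on~$X$, let~$\cU_X$ be the normal subgroup of silent paths, and let $\cT_X\subseteq\cS_j\times\cS_k$ be the group of pairs of end states of paths.
The arc is \emph{observable} if $\cU_X=1$, and \emph{controllable} if $\cT_X=\cS_j\times\cS_k$.
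For $j=k$ both conditions say that $\cS_j=1$.
The trellis is \emph{$n$-observable} (resp.\ \emph{$n$-controllable}) if all arcs of length~$n$ are observable (resp.\ controllable).
Over a field these are the properties of the fragments $\cR^{[j,k)}$ introduced in~\cite{GLF13}.

The first lemma is standard; part~(c) is a form of Goursat's lemma.

\begin{lemma}\label{L-frag}
Let~$\cR$ be trim and proper, and let $X=[j,k]$ be an arc.
\begin{itemize}
\item[(a)] $|\Bf_X|=|\cS_j|\prod_{i=j}^{k-1}|\cC_i|/|\cS_i|$.
\item[(b)] A path is determined by its symbols and any one of its states.
\item[(c)] There are a group~$\cQ_X$ and epimorphisms $\pi_i:\cS_i\to\cQ_X$, $i\in X$, such that the value $\pi(x):=\pi_i(x_i)$ of a path~$x$ does not depend on~$i$, and
$\cT_X=\{(s,s')\mid\pi_j(s)=\pi_k(s')\}$.
Hence $|\cT_X|=|\cS_j||\cS_k|/|\cQ_X|$, and~$X$ is controllable if and only if $\cQ_X=1$.
\item[(d)] If~$X$ is a subarc of~$Y$, then~$\cU_Y$ embeds in~$\cU_X$, and~$\cQ_Y$ is a quotient of~$\cQ_X$.
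\end{itemize}
\end{lemma}
\begin{proof}
By trimness each state at time~$i$ has $|\cC_i|/|\cS_i|$ outgoing branches, which gives~(a).
Part~(b) follows from properness.

For~(c), let~$K_i$ be the kernel of the epimorphism $\Bf_X\to\cS_i$, and put $\cQ_X=\Bf_X/K_jK_k$.
A path in~$K_i$ is the product of its parts before and after time~$i$, each padded with trivial branches.
Thus $K_i\subseteq K_jK_k$, and the quotient map factors through an epimorphism~$\pi_i$.
Suppose $\pi_j(s)=\pi_k(s')$, and choose paths $x,y$ with $x_j=s$ and $y_k=s'$.
Then $x^{-1}y=vw$ with $v\in K_j$ and $w\in K_k$, and $xv=yw^{-1}$ runs from~$s$ to~$s'$.

As for~(d), restriction is injective on~$\cU_Y$ by~(b).
The maps~$\pi_i$ belonging to~$Y$ define an epimorphism $\Bf_X\to\cQ_Y$ that is trivial on~$K_j$ and~$K_k$.
\end{proof}

For the rest of the paper let $1\leq t<m$.
We put $I=[0,t]$ and $O=[t,m]$, and regard both~$\cT_I$ and~$\cT_O$ as subgroups of $\cS_0\times\cS_t$.
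Everything proved for this pair of arcs applies to its cyclic shifts.
The next lemma carries over arguments of~\cite[Thms.~5.2, A.1]{GLF13} and~\cite{Fo15} to nonabelian groups.

\begin{lemma}\label{L-conn}
Let~$\cR$ be TPOC.
\begin{itemize}
\item[(a)] $\cT_I\cT_O=\cS_0\times\cS_t$.
\item[(b)] Suppose~$\cR$ is branch-trim. Then it is $(m-1)$-controllable. Moreover, a function on~$\Bf$ is constant if, for every~$i$, it is a function of the state at time~$i$ alone.
\end{itemize}
\end{lemma}
\begin{proof}
Counting trajectories according to their states at times~$0$ and~$t$ gives
\[
  |\Bf|=|\cT_I\cap\cT_O|\,\frac{|\Bf_I|}{|\cT_I|}\,\frac{|\Bf_O|}{|\cT_O|}=\frac{|\Bf_I||\Bf_O|}{|\cT_I\cT_O|}.
\]
By Lemma~\ref{L-frag}(a) and~\eqref{e-contr}, the last numerator equals $|\cS_0||\cS_t||\Bf|$. This proves~(a).

For~(b) take $t=1$.
Branch-trimness gives $\cT_I\subseteq\cT_O$, so~$O$ is controllable by~(a).
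Let~$N$ be the product of the kernels of the epimorphisms $\Bf\to\cS_i$.
A function as in the statement is constant on the cosets of~$N$.
The quotient map onto $\Bf/N$ factors through epimorphisms $\nu_i:\cS_i\to\Bf/N$, and $\nu_i(s)=\nu_{i+1}(s')$ for every branch $(s,a,s')$.
Hence the subgroup $\{(s,s')\mid\nu_0(s)=\nu_1(s')\}$ contains~$\cT_I$ and~$\cT_O$.
By~(a) it is all of $\cS_0\times\cS_1$, and therefore $N=\Bf$.
\end{proof}

The following condition will be our criterion for irreducibility.

\begin{defi}\label{D-sep}
A TPOC trellis is \emph{$t$-separated} if
\begin{itemize}
\item[(S1)] it is $(m-1)$-observable and $(m-1)$-controllable, and
\item[(S2)] whenever~$\Z_m$ is the disjoint union of two arcs $X,Y$ with $\min\{|X|,|Y|\}<t$, the arc~$X$ is controllable or the arc~$Y$ is observable.
\end{itemize}
\end{defi}

The span lengths enter our criteria only through the next lemma.

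\begin{lemma}\label{L-pair}
Let~$\cR$ be TPOC. Assume one of the following:
\begin{itemize}
\item[(1)] $t<\chi(\cC)$, the arc~$O$ is unobservable, and $(F,G)=(I,O)$;
\item[(2)] $t<\chi^\circ(\cC)$, the arc~$O$ is uncontrollable, and $(F,G)=(O,I)$.
\end{itemize}
Then for $e=0$ or $e=t$ the homomorphism $\theta:\cU_G\to\cQ_F$, $u\mapsto\pi_e(u_e)$, is nontrivial.
\end{lemma}
\begin{proof}
Otherwise the pair of end states of every $u\in\cU_G$ lies in~$\cT_F$, so that~$u$ lies on a trajectory.
In case~(1) the codeword of this trajectory is supported on~$t$ consecutive positions and hence trivial.
Observability of~$\cR$ gives $u=1$, contrary to $\cU_O\neq1$.
In case~(2) every path on~$I$ has the same symbols as some trajectory has on~$I$, so it is the product of a silent path and the restriction of a trajectory.
Thus $\cT_I\subseteq\cT_O$, and~$O$ is controllable by Lemma~\ref{L-conn}(a), again a contradiction.
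\end{proof}

\begin{cor}\label{C-sep}
A TPOC trellis that is $(m-t)$-observable and $(m-t)$-controllable is $t$-separated.
Conversely, a $t$-separated trellis is $(m-t)$-observable if $t<\chi(\cC)$, and $(m-t)$-controllable if $t<\chi^\circ(\cC)$.
\end{cor}
\begin{proof}
In~(S2) one of the two arcs has length at least $m-t$, so the first statement follows from Lemma~\ref{L-frag}(d).
For $t=1$ the converse is~(S1).
Let $t\geq2$.
If~$O$ were unobservable (resp.\ uncontrollable), then~$I$ would be uncontrollable (resp.\ unobservable) by Lemma~\ref{L-pair}.
The same would hold for its subarc $[1,t-1]$, which is the complement of~$O$.
This contradicts~(S2).
\end{proof}

The following example will show why the structure of the alphabets matters.

\begin{exa}\label{E-PM}
Let~$M$ be a nontrivial central subgroup of a group~$P$, let $t\geq2$, and put $m=4t-1$.
To each $(g,h)\in P\times M$ assign the symbols and states
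\[
  a_0=a_{2t-1}=g,\quad a_{t-1}=h,\quad a_{3t-1}=h^{-1}g,\qquad
  s_i=\begin{cases}(g,h),& i\in[t,2t-1],\\ h,& i\in[2t,3t-1],\\ g,& i\in[3t,m+t-1].\end{cases}
\]
All other symbols are trivial.
Let the alphabets and sections of~$\cR$ consist of the values and branches that occur.
Then~$\cR$ is trim and proper, and its trajectories are exactly those listed.
Since $|\cC_i|/|\cS_i|$ equals~$|M|$ for $i=t-1$, equals~$|P|$ for $i=3t-1$, and equals~$1$ otherwise,~$\cR$ is TPOC.
Of the four nontrivial symbols, only~$a_0$ and~$a_{t-1}$ occur together among~$t$ consecutive positions.
It follows that $t<\min\{\chi(\cC),\chi^\circ(\cC)\}$.

An arc of length $m-t$ omits $t-1$ states, so it contains a time at which~$g$ is not stored and a time at which~$h$ is not stored.
Hence~$\cR$ is $(m-t)$-controllable.
Every such arc other than~$O$ includes section~$0$, or both sections $t-1$ and $2t-1$, and is therefore observable.
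But $\cU_O\cong M$: for each $h\in M$ there is a silent path from $(1,h)\in\cS_t$ to $h\in\cS_0$.

Over a field,~$\cR$ is therefore $t$-reducible and has a strict $(t+1)$-reduction, by~\cite[Thm.~7.4]{GLF13}.
In Section~\ref{S-Rings} we will see that~$\cR$ is minimal for $P=\Lambda=\Z_4$ and $M=2\Z_4$, and $t$-irreducible when $P=\mathrm{SL}_2(3)$ and~$M$ is its center.
\end{exa}

\section{Sufficient Conditions for Irreducibility}\label{S-Suff}
In this section~$\cR$ is TPOC, and no assumption is made on the groups or on the span lengths.

The \emph{trace} of a path on~$I$ is the word $(s_0,a_0,\ldots,a_{t-1},s_t)$.
Let~$D$ be the group of traces of~$\cR$.
By Lemma~\ref{L-frag}(b) we may identify~$D$ with~$\Bf_I$, so that each $d\in D$ has states~$d_i$.
For a set $t$-reduction~$\cR'$ on $[0,t)$, let~$D'$ be its set of traces.
We begin with the classical uniqueness argument for conventional trellises; compare~\cite{FT93,VaKsch96}.

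\begin{lemma}\label{L-uniq}
If $D'=D$, then~$\cR'$ and~$\cR$ are isomorphic as set trellises, and also as trellises if~$\cR'$ is a trellis.
\end{lemma}
\begin{proof}
Let $0<i<t$, and suppose that two paths of~$\cR'$ on~$I$, with traces~$d$ and~$e$, meet at time~$i$.
Splicing them gives a trace in~$D$ that agrees with~$d$ before time~$i$ and with~$e$ after it.
By properness its state at time~$i$ equals both~$d_i$ and~$e_i$.
Thus we obtain a map~$\psi_i$ onto~$\cS_i$, defined on those states of~$\cS'_i$ that lie on a path on~$I$.

Since $|\cS'_i|\leq|\cS_i|$, all states of~$\cS'_i$ lie on such paths and~$\psi_i$ is bijective.
Consequently all branches of~$\cR'$ in the sections $0,\ldots,t-1$ lie on such paths, as do those of~$\cR$.
So the maps~$\psi_i$, completed by identities, carry sections onto sections.
They are homomorphisms if~$\cR'$ is a trellis.
\end{proof}

A \emph{cutting} is a sequence $0=j_0<j_1<\dots<j_r<j_{r+1}=t$ with $r\geq0$, and $j_1,\ldots,j_r$ are its \emph{cut points}.
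It divides the coordinates of a trace into \emph{blocks}: block~$l$ consists of the~$a_i$ with $j_l\leq i<j_{l+1}$, together with~$s_0$ if $l=0$ and with~$s_t$ if $l=r$.

\begin{lemma}\label{L-count}
Let~$O$ be controllable, and put $V=\{(u_m,1,\ldots,1,u_t)\mid u\in\cU_O\}$.
\begin{itemize}
\item[(a)] $DV$ is a group and $D\cap V=1$. The set~$D'$ is contained in~$DV$ and meets every coset~$dV$, $d\in D$.
\item[(b)] Consider a cutting for which $[j_{l+1},j_l+m]$ is observable for $0\leq l\leq r$, and $[j_l,j_{l+1}]$ is controllable for $1\leq l<r$.
Let $N\subseteq D$ consist of the traces with trivial states at all cut points.
Then $|D'|=|D|$ and $D'N=D'$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) As $\cT_O=\cS_0\times\cS_t$ and~$\cU_O$ is normal in~$\Bf_O$, the group~$D$ normalizes~$V$.
Observability of~$\cR$ gives $D\cap V=1$.
In either of~$\cR$ and~$\cR'$, every path on~$I$ can be completed to a trajectory.
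If trajectories of~$\cR$ and~$\cR'$ have the same codeword, then their parts on~$O$ differ by a silent path, so their traces lie in the same coset of~$V$.
Since both realize~$\cC$, the claims follow.

(b) Let $d\in D$, let $v\in V$ belong to $u\in\cU_O$, and suppose that~$dv$ is trivial outside block~$l$.
Concatenate the part of~$d$ on $[j_{l+1},t]$ (omitted if $l=r$), the path~$u^{-1}$, and the part of~$d$ on $[0,j_l]$ (omitted if $l=0$).
The result is a silent path on $[j_{l+1},j_l+m]$, which must be trivial.
Hence $v=1$ and $d\in N$.

Now prescribe states of~$\cR'$ at all cut points.
The traces of the paths through these states form a Cartesian product over the blocks, and they lie in~$DV$.
Changing one block at a time, we see from the preceding paragraph that they lie in a single left coset of~$N$.
Thus~$D'$ is covered by at most $\prod_{l=1}^r|\cS'_{j_l}|$ such cosets.

By trimness and the controllability assumption, the map $D\to\prod_{l=1}^r\cS_{j_l}$ is onto.
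So the number of these cosets is at most $|D|/|N|$.
On the other hand, $|D'|\geq|D|$ by~(a).
Hence $|D'|=|D|$, and~$D'$ is a union of left cosets of~$N$.
\end{proof}

We also need a supply of cuttings.

\begin{lemma}\label{L-cut}
Let some subarcs of $[1,t-1]$ be declared \emph{holes}, in such a way that a subarc containing a hole is a hole.
Let~$Z$ be empty or a subarc that is not a hole.
Then there is a cutting without cut points in~$Z$ such that no gap $[j_l+1,j_{l+1}-1]$, $0\leq l\leq r$, is a hole, while $[j_l,j_{l+1}]$ is a hole for $1\leq l<r$.
\end{lemma}
\begin{proof}
Start at the index just to the left of~$Z$, or at~$0$ if~$Z$ is empty.
From an index~$j$, move right to the least~$k$ for which $[j+1,k]$ is a hole, or to~$t$ if there is none.
Repeat until~$t$ is reached.
The first move passes over~$Z$, because~$Z$ contains no hole.
From the starting index, also move left by the mirrored rule until~$0$ is reached.
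The indices visited form the required cutting.
\end{proof}

The next result extends~\cite[Thm.~6.1]{GLF13}, in which~$O$ is both observable and controllable.
The two inductions in its proof are modeled on the granule decomposition of Forney and Trott~\cite{FT93} and its dual.

\begin{theo}\label{T-rigid}
Let~$\cR$ be $t$-separated, and let~$\cR'$ be a set $t$-reduction on $[0,t)$.
\begin{itemize}
\item[(a)] If~$O$ is controllable, then~$\cR'$ is isomorphic to~$\cR$ as a set trellis.
\item[(b)] If~$\cR'$ is a trellis and~$O$ is controllable or observable, then $D'=D$, and~$\cR'$ is isomorphic to~$\cR$.
\end{itemize}
\end{theo}
\begin{proof}
\underline{Case 1: $O$ is controllable.}
Call a subarc of $[1,t-1]$ a hole if its complement in~$\Z_m$ is unobservable.
Lemma~\ref{L-cut} applies by Lemma~\ref{L-frag}(d), and holes are controllable by~(S2).
So the cuttings of Lemma~\ref{L-cut} satisfy the hypotheses of Lemma~\ref{L-count}(b), where~(S1) takes care of empty gaps.

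We claim that the groups~$N$ of these cuttings generate~$D$.
For $d\in D$, let $Z(d)$ be the smallest subarc of $[1,t-1]$, possibly empty, that contains all $i\in[1,t-1]$ with $d_i\neq1$.
We use induction on $|Z(d)|$.
If $Z(d)$ is not a hole, then~$d$ lies in one of the groups~$N$ by Lemma~\ref{L-cut}.
If $Z(d)=[\alpha,\beta]$ is a hole, then it is controllable, and $\alpha<\beta$ because $\cS_\alpha\neq1$.
Hence there is a path~$e$ on~$I$ that agrees with~$d$ on $[0,\alpha]$ and is trivial on $[\beta,t]$.
Both $Z(e)$ and $Z(e^{-1}d)$ are smaller than $Z(d)$, and the claim follows.

We conclude that $D'D=D'$ and $|D'|=|D|$.
Since~$D'$ meets~$V$, we have $D'=vD$ for some $v\in V$.
If~$\cR'$ is a trellis, then~$D'$ is a group, so $D'=D$.
In general, let~$v$ belong to $u\in\cU_O$, and rename each state $s\in\cS_i$, $i\in O$, as $u_i^{-1}s$.
This leaves the sections on~$O$ unchanged and turns~$\cR'$ into an isomorphic set reduction whose set of traces is~$D$.
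In either case Lemma~\ref{L-uniq} finishes the argument.

\smallskip\noindent
\underline{Case 2: $O$ is observable and~$\cR'$ is a trellis.}
A codeword now determines its path on~$O$, and hence its trace.
So the traces of trajectories form the same group~$D^0$ for~$\cR$ and~$\cR'$.
In both~$D$ and~$D'$, it is the subgroup of traces with $(s_0,s_t)\in\cT_O$.
By Lemma~\ref{L-conn}(a),
\[
  [D':D^0]\leq[\cS_0\times\cS_t:\cT_O]=[\cT_I:\cT_I\cap\cT_O]=[D:D^0],
\]
and therefore $|D'|\leq|D|$.

This time call a subarc of $[1,t-1]$ a hole if its complement is uncontrollable.
Holes are observable by~(S2).
Take any cutting from Lemma~\ref{L-cut}, let~$E_l$ be the projection of~$D$ on block~$l$, and put $E=\prod_{l=0}^rE_l$.
The paths on $[j_l,j_{l+1}]$ correspond bijectively to the elements of~$E_l$.
This follows from properness for $l\in\{0,r\}$, and from the observability of holes for the other~$l$.
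Thus Lemma~\ref{L-frag}(a) gives $|E|=|D|\prod_{l=1}^r|\cS_{j_l}|$.

Each arc $[j_{l+1},j_l+m]$ is controllable, by the choice of the cutting or by~(S1).
So every path on $[j_l,j_{l+1}]$ lies on a trajectory, and~$E_l$ is also the projection of $D^0\subseteq D'$.
Let~$\Gamma_l$ be the group of paths of~$\cR'$ on $[j_l,j_{l+1}]$ whose block lies in~$E_l$.
Then $\prod_l\Gamma_l$ maps onto~$E$.
The tuples whose states match at all cut points form a subgroup of index at most $\prod_{l=1}^r|\cS'_{j_l}|$, and this subgroup maps into $D'\cap E$.
Hence
\[
  |D'\cap E|\geq|E|\Big/\prod_{l=1}^r|\cS'_{j_l}|\geq|D|\geq|D'|.
\]
So $|D'|=|D|$, and $D'\subseteq E$ for every such cutting.

It remains to show that each $w\in D'$ lies in~$D$.
For $0\leq\alpha\leq\beta<t$ we claim that~$\cR$ has a path on $[\alpha,\beta+1]$ that agrees with~$w$ in its symbols, and also in~$s_0$ if $\alpha=0$ and in~$s_t$ if $\beta=t-1$.
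We use induction on $\beta-\alpha$.
If $Z=[\alpha+1,\beta]$ is empty or not a hole, then the sections $\alpha,\ldots,\beta$ lie in one block of some cutting as above, and $w\in E$ gives the claim.
If~$Z$ is a hole, then the paths already found on $[\alpha,\beta]$ and $[\alpha+1,\beta+1]$ have the same symbols on the observable arc~$Z$.
They coincide there and can be glued.
Taking $\alpha=0$ and $\beta=t-1$ gives $w\in D$.
Thus $D'=D$, and Lemma~\ref{L-uniq} applies.
\end{proof}

For strict reductions one more section can be allowed.

\begin{theo}\label{T-nostrict}
A TPOC trellis that is $(m-t)$-observable and $(m-t)$-controllable has no strict set $(t+1)$-reduction.
\end{theo}
\begin{proof}
Put $n=t+1$, let~$\cR'$ be a set $n$-reduction on $[0,n)$, and let $0<i<n$.
Write $X=[n,m]$ and $\cQ=\cQ_X$.
The arcs $[i,m]$ and $[n,m+i]$ have length at least $m-t$, so they are observable and controllable in~$\cR$.

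Choose one trajectory of~$\cR'$ for each codeword.
Sort these trajectories into classes according to their state at time~$i$ and their value in~$\cQ$.
We call $(s_0,a_0,\ldots,a_{i-1})$ the left part of a trajectory and $(a_i,\ldots,a_{n-1},s_n)$ its right part.

Fix a member of a class, with codeword~$c$, left part~$x$, and path~$y$ on~$X$.
Let~$\tilde x$ be the left part of another member.
Follow that member from time~$0$ to~$i$, and the fixed member from~$i$ to~$n$.
Since their values in~$\cQ$ agree, some path~$\tilde y$ on~$X$ completes this to a trajectory, with codeword~$\tilde c$ say.
Let~$b$ be the trajectory of~$\cR$ for $c^{-1}\tilde c$.
On $[i,m]$ it has the same symbols as the trivial path on $[i,n]$ followed by $y^{-1}\tilde y$.
By observability it equals this path.

Thus $x^{-1}\tilde x$ is the left part of a path of~$\cR$ on $[0,i]$ that starts in $\ker\pi_m$ and ends in~$1$.
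Such paths form the kernel of the homomorphism $\Bf_{[0,i]}\to\cQ\times\cS_i$ given by $(\pi_m(s_0),s_i)$, which is onto because $[n,m+i]$ is controllable.
Hence a class has at most $|\Bf_{[0,i]}|/(|\cQ||\cS_i|)$ left parts.
By symmetry it has at most $|\Bf_{[i,n]}|/(|\cQ||\cS_i|)$ right parts.
Given both parts, there are at most $|\Bf_X|/|\cT_X|$ choices for the path on~$X$.
Therefore
\[
  |\cC|\leq|\cS'_i||\cQ|\cdot\frac{|\Bf_{[0,i]}||\Bf_{[i,n]}|}{|\cQ|^2|\cS_i|^2}\cdot\frac{|\Bf_X||\cQ|}{|\cS_0||\cS_n|}
  =\frac{|\cS'_i|}{|\cS_i|}\,|\cC|,
\]
where the equality uses Lemma~\ref{L-frag}(a),~\eqref{e-contr} and $|\Bf|=|\cC|$.
So $|\cS'_i|\geq|\cS_i|$.
\end{proof}

\section{Constructing Reductions by Twisting}\label{S-Constr}
We now turn to necessary conditions.
Again~$\cR$ is TPOC.
A path is called \emph{central} if each of its states is central in its state group.

\begin{lemma}\label{L-alg}
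Let~$\cR$ be primary decomposable, and let $X,Y$ be arcs.
Every composition factor of~$\cQ_X$ is a quotient of~$\cQ_X$, and every composition factor of~$\cU_Y$ is isomorphic to a subgroup of~$\cU_Y$ consisting of central paths.
\end{lemma}
\begin{proof}
A module over a product of primary rings is a direct sum of modules with a single type of composition factor, so each composition factor is both a submodule and a quotient.
In the group setting,~$\cQ_X$ is nilpotent and maps onto~$\Z_p$ for each prime~$p$ dividing its order.
The state sequences of the paths on~$Y$ form a nilpotent group that projects onto each~$\cS_i$, $i\in Y$, and contains~$\cU_Y$ as a normal subgroup.
Each nontrivial Sylow subgroup of~$\cU_Y$ is normal in that group, and hence meets its center nontrivially.
\end{proof}

For product trellises over a field, the twist in the next proof corresponds to changing a generator by a codeword with a nested span.
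That source of non-isomorphic trellises is studied in~\cite{GLW11,CB15}.

\begin{theo}\label{T-twist}
(a) If~$\cR$ is absolutely $t$-irreducible, then it is $t$-separated.
\\
(b) If~$\cR$ is primary decomposable and $t$-irreducible, then {\rm(S1)} holds, and for all $X,Y$ as in {\rm(S2)} the groups~$\cQ_X$ and~$\cU_Y$ have no common composition factor.
In particular, if~$\cR$ is primary and $t$-irreducible, then it is $t$-separated.
\end{theo}
\begin{proof}
We treat both parts together. Note that a reduction on a shorter interval is also a $t$-reduction.

Deleting from one section all branches that lie on no trajectory is a $1$-reduction.
So~$\cR$ is branch-trim, and it is $(m-1)$-controllable by Lemma~\ref{L-conn}(b).
Suppose that $\cU_{[1,m]}\neq1$.
Choose a nontrivial subgroup~$W$ of it, consisting of central paths in case~(b).
Replace~$\cC_0$ by $\cC_0\cdot\{(u_m,1,u_1)\mid u\in W\}$, which is a group in case~(b).
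Every trajectory of the result is a trajectory of~$\cR$ multiplied on the right by some $u\in W$, so the code is unchanged.
The new section is strictly larger because~$\cR$ is observable.
This contradicts irreducibility, and~(S1) follows.

Now let $X=[k+1,j]$ and $Y=[j+1,k+m]$ be as in~(S2), and let $f:\cQ_X\to\cU_Y$ be any map.
Define the \emph{twist}~$\cR^f$ by replacing the sections~$k$ and~$j$ with
\begin{align*}
  \cC^f_k&=\{(s\,f(\pi_{k+1}s')_{k+m},\,a,\,s')\mid(s,a,s')\in\cC_k\},\\
  \cC^f_j&=\{(s,\,a,\,s'f(\pi_js)_{j+1})\mid(s,a,s')\in\cC_j\}.
\end{align*}
For $b\in\Bf$, let~$\pi b$ be its value on~$X$, and let~$b^f$ be obtained by multiplying the part of~$b$ on~$Y$ from the right by $f(\pi b)$.
Then $b\mapsto b^f$ is a symbol-preserving bijection onto the trajectories of~$\cR^f$.
The two altered sections lie among~$t$ consecutive ones, so~$\cR^f$ is a set $t$-reduction.
It is a trellis if~$f$ is a homomorphism with central values.

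Suppose there is an isomorphism~$(\psi_i)$ of set trellises from~$\cR$ to~$\cR^f$.
By observability it sends~$b$ to~$b^f$.
For $i\in Y$ we get $f(\pi b)_i=b_i^{-1}\psi_i(b_i)$, so $f(\pi b)$ is a function of~$b_i$ by Lemma~\ref{L-frag}(b).
For $i\in X$ it is a function of~$b_i$ as well, since $\pi b=\pi_i(b_i)$.
By Lemma~\ref{L-conn}(b), $f(\pi b)$ does not depend on~$b$.
As~$\cR$ is trim and branch-trim,~$\pi$ maps~$\Bf$ onto~$\cQ_X$.
Hence~$f$ is constant.

In case~(a) all maps $\cQ_X\to\cU_Y$ are therefore constant, so one of the two groups is trivial.
In case~(b) all homomorphisms with central values are trivial, so by Lemma~\ref{L-alg} there is no common composition factor.
If~$\cR$ is primary, this forces one of the two groups to be trivial.
\end{proof}

A twist that is not invertible at a boundary state makes that state set smaller.
This yields a counterpart of~\cite[Thm.~6.3]{GLF13} for arbitrary groups.

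\begin{theo}\label{T-strict}
Under either assumption of Lemma~\ref{L-pair},~$\cR$ has a strict and conservative set $(t+1)$-reduction.
In the module setting with~$\Lambda$ semisimple, it can be chosen to be a trellis.
\end{theo}
\begin{proof}
Reversing time if necessary, we may assume that $e=0$ in Lemma~\ref{L-pair}.
We choose a map $f:\cQ_F\to\cU_G$ for which $z\mapsto z\,\theta(f(z))$ is not surjective.
In general, take~$u$ with $\theta(u)\neq1$, and set $f(1)=u$ and $f(z)=1$ for $z\neq1$; then the value~$1$ is omitted.
If~$\Lambda$ is semisimple, take instead a linear~$f$ such that $-\theta f$ is a projection onto the image of~$\theta$.

For $i\in\{0,t\}$ define $\gamma_i:\cS_i\to\cS_i$ by $\gamma_i(s)=s\,f(\pi_is)_i$.
With $z=\pi_0s$ we have $\pi_0(\gamma_0(s))=z\,\theta(f(z))$.
Hence $\cS'_0:=\gamma_0(\cS_0)$ is a proper subset of~$\cS_0$.
We use~$\cS'_0$ as the state set at time~$0$ and alter the sections as follows.
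\begin{itemize}
\item If $F=I$, apply~$\gamma_0$ to the initial states in section~$0$ and~$\gamma_t$ to the final states in section $t-1$.
Delete the branches of section $m-1$ that end outside~$\cS'_0$.
\item If $F=O$, apply~$\gamma_0$ to the final states in section $m-1$, and replace section $t-1$ by $\{(s,a,s')\mid(s,a,\gamma_t(s'))\in\cC_{t-1}\}$.
Then delete the branches of section~$0$ that start outside~$\cS'_0$.
\end{itemize}
In both cases the new trajectories correspond to the pairs $(x,y)\in\Bf_F\times\Bf_G$ with $y_i=\gamma_i(x_i)$ for $i\in\{0,t\}$.
These conditions say exactly that~$x$ and $y\,f(\pi x)^{-1}$ form a trajectory of~$\cR$.
So the code is unchanged, and we have a strict set reduction on $[-1,t)$.

Images and subsets of sections are no larger than the sections themselves.
The preimage used when $F=O$ has size $|\cC_{t-1}|$, since all states in~$\cS_t$ have equally many incoming branches.
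Thus the reduction is conservative.
If~$f$ is linear, then all the new sets are submodules.
\end{proof}

\section{Criteria for $t$-Irreducibility}\label{S-tRed}
We can now state the main results.
The first needs a bound on only one of the two span lengths.

\begin{theo}\label{T-max}
Let~$\cR$ be a TPOC trellis of length~$m$ for~$\cC$, and let $1\leq t<m$.
\begin{itemize}
\item[(a)] If~$\cR$ is primary and $t<\max\{\chi(\cC),\chi^\circ(\cC)\}$, then~$\cR$ is $t$-irreducible if and only if it is $t$-separated.
\item[(b)] If $t<\chi^\circ(\cC)$, then~$\cR$ is absolutely $t$-irreducible if and only if it is $t$-separated.
\end{itemize}
\end{theo}
\begin{proof}
Necessity is Theorem~\ref{T-twist}.
Let~$\cR$ be $t$-separated.
By Corollary~\ref{C-sep} it is $(m-t)$-observable or $(m-t)$-controllable in case~(a), and $(m-t)$-controllable in case~(b).
So Theorem~\ref{T-rigid} applies on every interval of~$t$ sections.
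\end{proof}

\begin{theo}\label{T-min}
Let~$\cR$ be a TPOC trellis of length~$m$ for~$\cC$, and let $1\leq t<\min\{m,\chi(\cC),\chi^\circ(\cC)\}$.
Then the following are equivalent.
\begin{itemize}
\item[(i)] $\cR$ is $(m-t)$-observable and $(m-t)$-controllable.
\item[(ii)] $\cR$ is absolutely $t$-irreducible.
\item[(iii)] $\cR$ has no strict set $(t+1)$-reduction.
\end{itemize}
If~$\cR$ is primary decomposable, then they are also equivalent to
\begin{itemize}
\item[(iv)] $\cR$ is $t$-irreducible.
\end{itemize}
In the module setting with~$\Lambda$ semisimple, they are also equivalent to
\begin{itemize}
\item[(v)] $\cR$ has no strict $(t+1)$-reduction.
\end{itemize}
\end{theo}
\begin{proof}
Condition~(i) implies~(ii) and~(iv) by Corollary~\ref{C-sep} and Theorem~\ref{T-rigid}.
It implies~(iii) and~(v) by Theorem~\ref{T-nostrict}.
Conversely, (ii)~$\Rightarrow$~(i) follows from Theorem~\ref{T-twist}(a) and Corollary~\ref{C-sep}.
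The implications (iii)~$\Rightarrow$~(i) and (v)~$\Rightarrow$~(i) follow from Theorem~\ref{T-strict}.

It remains to derive~(i) from~(iv).
For $t=1$ this is contained in Theorem~\ref{T-twist}(b).
Let $t\geq2$, and suppose~(i) fails on the arc~$O$.
Lemma~\ref{L-pair} gives a nontrivial homomorphism $\cU_G\to\cQ_F$ between modules or between nilpotent groups, so these two groups share a composition factor.
By Lemma~\ref{L-frag}(d) this remains true when~$I$ is replaced by its subarc $[1,t-1]$, the complement of~$O$.
This contradicts Theorem~\ref{T-twist}(b).
\end{proof}

When~$\Lambda$ is a field, (i)~$\Leftrightarrow$~(iv) and (v)~$\Rightarrow$~(i) are the results of~\cite[Thms.~7.1, 7.4]{GLF13}.
The implication (i)~$\Rightarrow$~(iii) shows that, in this range, the strict reductions constructed there have the shortest possible length, even if nonlinear trellises are admitted.

\section{Comparison of Classes of Rings}\label{S-Rings}
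In this section we show that each of the three assumptions on~$\Lambda$ in Section~\ref{S-tRed} is exactly what is needed.
The three classes are different: $\Z_4$ is primary but not semisimple, $\Z_6$ is semisimple but not primary, and~$\Z_{12}$ is merely primary decomposable.
The ring of upper triangular $2\times2$ matrices over a finite field has none of these properties.
A trellis is \emph{minimal} if no trellis for the same code has state groups that are nowhere larger and somewhere smaller.

\begin{theo}\label{T-rings}
Fix $t\geq2$, and consider the trellises over~$\Lambda$ that satisfy the hypotheses in the first sentence of Theorem~\ref{T-min}.
\begin{itemize}
\item[(a)] Conditions {\rm(i)} and {\rm(iv)} are equivalent for all of them if and only if~$\Lambda$ is primary decomposable.
\item[(b)] Conditions {\rm(i)} and {\rm(v)} are equivalent for all of them if and only if~$\Lambda$ is semisimple. Otherwise {\rm(i)} fails even for some minimal trellis.
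\end{itemize}
In the group setting, {\rm(iv)} does not imply {\rm(i)} for solvable state groups.
\end{theo}
\begin{proof}
The if-parts are contained in Theorem~\ref{T-min}.
All counterexamples are instances of the trellis~$\cR$ of Example~\ref{E-PM}, which violates~(i).

(a) We claim that~$\cR$ is $t$-irreducible if every homomorphism $P\to M$ is trivial.
For a reduction on an interval other than $[0,t)$, the outer arc is observable and controllable, so $D'=D$ by Lemma~\ref{L-count}(a).
On $[0,t)$, apply Lemma~\ref{L-count} with the single cut point~$1$.
This is possible because $[1,m]$ and $[t,m+1]$ are observable.
Here $V\cong M$ commutes with~$D$, and $D/N\cong P$.
The lemma shows that~$D'$ is a complement of~$V$ in $D\times V$ that contains~$N$.
It is thus the graph of a homomorphism $D\to V$ that factors through $D/N$.
So $D'=D$, and the claim follows from Lemma~\ref{L-uniq}.

In the group setting take $P=\mathrm{SL}_2(3)$.
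This solvable group has a center~$M$ of order~$2$ and an abelianization of order~$3$.

In the module setting it suffices to find a nonsplit extension $0\to M\to P\to L\to0$ with non-isomorphic simple modules~$M$ and~$L$, since~$L$ is then the only simple quotient of~$P$.
The following standard argument provides one.
Suppose there is none.
Then $\mathrm{Ext}^1$ vanishes between any two finite modules without a common composition factor.
By induction on the length, every finite module is then a direct sum of submodules that each have a single type of composition factor, with different types for different summands.
For the module~$\Lambda$ these summands are invariant under all endomorphisms, so they are two-sided ideals.
Hence~$\Lambda$ is primary decomposable.

(b) If~$\Lambda$ is not semisimple, then there is an indecomposable module~$P$ of length~$2$.
Let~$M$ be its socle, and identify~$\cC$ with $P\oplus M$ by means of $(g,h)$.
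Let~$\cR'$ be a trellis for~$\cC$ with $|\cS'_i|\leq|\cS_i|$ for all~$i$.
We show that equality holds throughout.

Let $j\in[1,t-1]$ and $k\in[2t,3t-1]$.
The symbols on either of the arcs $[j,k]$ and $[k,j+m]$ determine the codeword.
A trajectory of~$\cR'$ with $s_j=0$ and $s_k=0$ is a sum of two trajectories, each silent on one of these arcs, so its codeword is zero.
Thus the codeword is a linear function of $(s_j,s_k)$.
Since $|\cC|=|\cS_j||\cS_k|$, equality holds at times~$j$ and~$k$, and these two states define an isomorphism
\[
  (\sigma,\tau):P\oplus M\longrightarrow\cS'_j\oplus\cS'_k.
\]
In particular, every path on one of the two arcs can be completed to a trajectory.

By the Krull--Schmidt theorem, $\cS'_k\cong M$.
As~$M$ is not a direct summand of~$P$, the map~$\tau$ vanishes on $M\oplus0$.
The kernel of~$\sigma$ is simple, so it lies in $M\oplus M$, and~$\tau$ does not vanish on it.
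Hence~$\tau$ is injective on $0\oplus M$.

Consider a trajectory of~$\cR'$ with codeword $(g,h)$ and $s_i=0$.
Suppose first that $i\in[t,2t-1]$.
Follow the trajectory from~$j$ to~$i$, continue with zeros up to~$k$, and complete this path.
The resulting codeword is $(0,h)$, and it satisfies $\tau(0,h)=0$ and $\sigma(0,h)=\sigma(g,h)$.
So $h=0$ and $(g,0)\in\ker\sigma$.
Then $g\in M$ and $\tau(g,0)=0$, whence $g=0$.
Thus~$s_i$ determines the codeword, and $|\cS'_i|\geq|P||M|$.

Suppose next that $i\in[3t,m]$.
Take zeros from~$k$ to~$i$, follow the trajectory up to $j+m$, and complete this path.
The resulting codeword is $(g,g)$, so $g\in M$ and $0=\tau(g,g)=\tau(0,g)$.
Hence $g=0$.
Thus~$s_i$ determines~$g$, and $|\cS'_i|\geq|P|$.
This proves that~$\cR$ is minimal.
\end{proof}

We turn to the assumption in Theorem~\ref{T-max}(a).
Fix~$\Lambda$, and let a trellis be given by presentations of its alphabets and generators of its sections.
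Testing whether it is $t$-separated requires $O(mt)$ kernel and image computations for finite abelian groups, which take polynomial time.
If~$\Lambda$ is not primary, then no criterion of this kind exists unless $\mathrm{P}=\mathrm{NP}$.

\begin{theo}\label{T-hard}
Fix~$\Lambda$. Consider the problem of deciding whether a TPOC trellis over~$\Lambda$ is $t$-irreducible, given the trellis and a number $t<m$ with $t<\max\{\chi(\cC),\chi^\circ(\cC)\}$.
This problem can be solved in polynomial time if~$\Lambda$ is primary, and it is coNP-hard otherwise.
\end{theo}

The first statement follows from Theorem~\ref{T-max}(a).
The second is proved in Appendix~\ref{S-App}, with the help of the following building blocks.

A \emph{wire} consists of a simple module~$M$, called its type, and a partition of~$\Z_m$ into at least two arcs, called \emph{segments}.
It defines a proper trellis with state module~$M$ at all times.
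Within a segment the symbols are trivial and $s_{i+1}=s_i$.
A section between two segments is a \emph{tap}; there~$s_i$ and~$s_{i+1}$ are arbitrary, and the symbol is $s_{i+1}-s_i\in M$.
The code consists of all words whose tap symbols sum to zero.
To \emph{open} the wire at one segment means to restrict its states on that segment to zero.
This preserves the code and gives a TPOC trellis.

Take a direct sum of opened wires, with direct sums of both states and symbols.
Silent paths are constant on each wire, so an arc is unobservable exactly when it is disjoint from some opened segment.
An arc is uncontrollable exactly when it is a subarc of some unopened segment.
Consequently,
\begin{equation}\label{e-wires}
  \text{if no unopened segment contains an opened one, then the sum is $t$-separated for all $t<m$.}
\end{equation}

Wires also show that the range of~$t$ in Theorem~\ref{T-max}(a) cannot be enlarged by much.

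\begin{exa}\label{E-range}
Let~$\Lambda$ be arbitrary and $m=8$.
Take three wires of the same type, opened at $[1,2]$, $[3,4]$ and $[5,6]$, respectively.
Give them the further segments $[4,5]$, $[6,9]$ and $[2,3]$, respectively, and let all remaining segments be singletons.
The sum is $7$-separated by~\eqref{e-wires}.
Its code has $\chi(\cC)=2$.
It has $\chi^\circ(\cC)=5$, because the taps of the second wire are the sections $1,2,4,5$, while the taps of each other wire need seven consecutive positions.

Now open the wires at $[4,5]$, $[6,9]$ and $[2,3]$ instead, but retain the original states at times~$7$ and~$8$ and the original section between them.
This is a $7$-reduction on $[0,7)$ that is not trim.
So the trellis is not $t$-irreducible for $t=7=\max\{\chi(\cC),\chi^\circ(\cC)\}+2$.
\end{exa}

\section{Conclusion}
We have characterized local irreducibility for TPOC trellises over several classes of finite groups and rings.
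Below the smaller span length, the fragment criterion of Gluesing-Luerssen and Forney describes absolute irreducibility for all finite groups.
Over a ring, it describes ordinary irreducibility exactly when the ring is primary decomposable, and the absence of strict linear reductions exactly when the ring is semisimple.
Below the larger span length, separation is the criterion in the primary case, and over all other rings the problem is coNP-hard.

Two situations are not covered.
Theorem~\ref{T-rigid} says nothing about an interval whose outer arc is both unobservable and uncontrollable, as in Example~\ref{E-range}.
Furthermore, over a field every $2$-irreducible trellis is TPOC~\cite[Thm.~4.1]{GLF13}, but the proof uses complements.
For groups and rings we have kept TPOC as a hypothesis.

\appendix
\section{Proof of Theorem~\ref{T-hard}}\label{S-App}
We reduce from a covering problem.
Given are finitely many points on a line and~$n$ classes, each consisting of disjoint intervals.
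The question is whether all points can be covered by choosing at most one interval from each class.
Closely related problems are studied in~\cite{Ark18}; we include a proof of NP-hardness.

Given a formula in conjunctive normal form, create a point for each clause and for each occurrence of a literal, placing the occurrences of the same literal consecutively.
The class of a variable consists of the intervals formed by the occurrences of its two literals.
The class of an occurrence consists of two singletons, its own point and the point of its clause.
An occurrence can be used to cover its clause exactly when its own point is covered by the class of its variable.
So a cover exists if and only if the formula is satisfiable.

\smallskip\noindent
\underline{Step 1: The trellis.}
Let $M_1,M_2$ be non-isomorphic simple modules with $|M_1|\geq|M_2|$.
Let~$\kappa$ be the least integer with $|M_2|^\kappa\geq|M_1|$, and put $w=n+\kappa-1$.
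Replace every point by a \emph{run} of $n+1$ consecutive indices, and let $H=[1,h]$ be the union of the runs.
Divide $K=[h+1,h+2w]$ into consecutive pairs $K_1,\ldots,K_w$.
Put $t=h+2w+1$ and $m=4t$.

All wires have the segments $[t,2t-1]$, $[2t,3t-1]$ and $[3t,4t]$.
The trellis~$\cR_1$ is one wire of type~$M_1$ with the further segments~$H$ and~$K$, opened at~$H$.
The trellis~$\cR_2$ is the sum of~$w$ wires of type~$M_2$.
Wire~$\nu$ has the segment~$K_\nu$ and is opened there.
If $\nu\leq n$, then the intervals of class~$\nu$, as unions of runs, are among its segments.
If $\nu>n$, then~$H$ is one of its segments.
All remaining segments are singletons.

Put $\cR=\cR_1\oplus\cR_2$.
This trellis can be constructed in polynomial time, and it is TPOC and $(m-t)$-controllable.
Every wire has the taps $2t-1$ and $3t-1$, so $t<\chi^\circ(\cC)$.
By~\eqref{e-wires}, both~$\cR_1$ and~$\cR_2$ are $t$-separated.
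We show that~$\cR$ is $t$-irreducible if and only if there is no cover.

\smallskip\noindent
\underline{Step 2: A cover gives a reduction.}
Open the wire of type~$M_1$ at~$K$ instead of~$H$.
Open each other wire at a segment inside~$H$ instead of~$K_\nu$, using the interval from the cover whenever there is one.
At every time in~$H$, at least~$\kappa$ wires of type~$M_2$ are now open.
So the state size on~$H$ is at most $|M_1||M_2|^{w-\kappa}\leq|M_2|^w$, the original size.
On~$K$ the state module changes from $M_1\oplus M_2^{w-1}$ to~$M_2^w$, which is no larger and not isomorphic to it.
Hence~$\cR$ is not $t$-irreducible.

\smallskip\noindent
\underline{Step 3: Splitting an arbitrary reduction.}
Assume there is no cover, and let~$\cR'$ be a $t$-reduction on any interval.
We use the notation of Section~\ref{S-Suff} for that interval.
By Lemma~\ref{L-count}(a), $D'\subseteq D+V$.
These modules are semisimple, so $D'=D'_1\oplus D'_2$ splits according to the types.

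Regard~$D'$ as a code on a conventional time axis, with the two end states attached to the first and last symbol.
By~\cite{FT93}, such a code has a trellis whose state module at each time is the code modulo the sum of its past and future subcodes, and no trellis for it has fewer states at any time.
This construction respects direct sums.
For $j=1,2$, insert this trellis for~$D'_j$ into~$\cR_j$, and call the result~$\cR'_j$.
Then~$\cR'_j$ realizes the code of~$\cR_j$, and the state modules satisfy
\begin{equation}\label{e-upper}
  |\cS'_{1,i}||\cS'_{2,i}|\leq|\cS'_i|\leq|\cS_{1,i}||\cS_{2,i}|\quad\text{for all }i.
\end{equation}

\smallskip\noindent
\underline{Step 4: Choosing segments.}
Let~$\cR_j^+$ be the sum of the wires of type~$M_j$ before opening.
Its behavior~$\Bf_j^+$ has one coordinate~$M_j$ for each segment of each wire.
Silent paths are constant, so the part of $D+V$ of type~$M_j$ consists of traces of~$\cR_j^+$.
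Hence each trajectory of~$\cR'_j$ determines a trajectory of~$\cR_j^+$ with the same symbols and the same path on the outer arc.
These trajectories form a submodule $W_j\subseteq\Bf_j^+$.
By the splicing argument in the proof of Lemma~\ref{L-uniq}, which uses only properness, their state at any time is a function of the state of~$\cR'_j$ at that time.

For a wire~$\omega$, let $\Delta_\omega\cong M_j$ be its module of constant trajectories.
Since~$W_j$ maps onto the code, $W_j+\sum_\omega\Delta_\omega=\Bf_j^+$.
We replace the summands~$\Delta_\omega$ one at a time.
The quotient of~$\Bf_j^+$ by all the other current summands is zero or simple, and~$\Delta_\omega$ maps onto it.
So the coordinate submodule of some segment~$J_\omega$ of~$\omega$ also maps onto it, and can take the place of~$\Delta_\omega$.
In the end~$W_j$ projects onto the sum of all coordinates other than the~$J_\omega$.
Therefore
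\begin{equation}\label{e-lower}
  |\cS'_{j,i}|\geq|M_j|^{\#\{\omega\text{ of type }M_j\ \mid\ i\notin J_\omega\}}\quad\text{for all }i.
\end{equation}

\smallskip\noindent
\underline{Step 5: The reduction is isomorphic to~$\cR$.}
Suppose the chosen segment of the wire of type~$M_1$ is not~$H$.
By~\eqref{e-upper} and~\eqref{e-lower}, every $i\in H$ then lies in the chosen segments of at least~$\kappa$ wires of type~$M_2$, and so in that of one of the first~$n$.
A run has $n+1$ elements and cannot be covered by~$n$ singletons.
Thus each run meets, and hence lies in, a chosen interval of some class.
This is a cover, contrary to our assumption.

So the chosen segment is~$H$, and~\eqref{e-lower} gives $|\cS'_{1,i}|\geq|\cS_{1,i}|$ for all~$i$.
By~\eqref{e-upper},~$\cR'_2$ is a $t$-reduction of~$\cR_2$.
Theorem~\ref{T-rigid}(b) yields $D'_2=D_2$ and $|\cS'_{2,i}|=|\cS_{2,i}|$ for all~$i$.
Now~\eqref{e-upper} shows that~$\cR'_1$ is a $t$-reduction of~$\cR_1$, so $D'_1=D_1$ as well.
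Hence $D'=D$, and~$\cR'$ is isomorphic to~$\cR$ by Lemma~\ref{L-uniq}.
\hfill$\Box$

\end{document}
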